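# Sharp Capacity Limits of Row-Regular Multiantenna Gaussian Fading Channels with Cochannel Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of multiantenna channels with cochannel interference has been calculated by free probability under the assumption that the variance profiles are row-regular. This paper determines how much that assumption says about capacity, for independent Rayleigh fading, fixed transmit powers and interference treated as noise. First, a rearrangement inequality is proved: sorting every row of the desired users' variance profile never increases the ergodic capacity. It holds in every finite dimension, at every signal-to-noise ratio and under any independent interference. Hence collocated receive antennas are the unique worst case among profiles whose rows are permutations of a given vector. Second, for large systems with bounded normalized variances and prescribed row distributions, the possible capacities are shown to form an explicit interval. The free probability value is correct throughout such a class only if both row distributions are point masses. The true limit can be smaller than that value by a factor approaching the peak-to-average ratio of the desired profile, but by no more. It can be larger by an unbounded factor.

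**Index Terms.** Information rates, MIMO systems, cochannel interference, variance profiles, rearrangement inequalities, random matrices.

## I. Introduction

When base stations decode jointly, every pair of transmit and receive antennas has its own path loss. The ergodic capacity then depends on two matrices of variances, one for the desired users and one for the interferers. Chatzinotas and Ottersten [1] proposed a free probability formula that needs only the aspect ratios and mean entries of these matrices. Their structural assumption is row-regularity: all receive antennas see the same distribution of path losses.

For one given profile, the large-system capacity can be computed from the deterministic equivalents of [2], [3]. These do not identify the worst profile in a class or the range of capacities over the class. They also give no exact comparison for small clusters. This paper addresses these questions, with the following contributions:

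1. An exchange inequality for two Rayleigh fading users with arbitrary receive covariances (Theorem III.1).
2. A rearrangement inequality for arbitrary variance profiles, with its cases of equality (Theorem III.2). It identifies the worst desired profile with given rows, in every dimension and under any independent interference.
3. The exact set of large-system capacities of bounded row-regular profiles with given row distributions (Theorem III.3).
4. The exact range of error of the formula of [1] under a peak-to-average constraint (Corollary III.2).

Section II describes the model and earlier work. Section III contains the analysis, and Section IV evaluates the limits in an example. Section V concludes, and the Appendix proves the exchange inequality.

### A. Notation

The conjugate transpose is $(\cdot)^*$, the positive semidefinite order is $\preceq$, and $\mathbf 1$ is a vector of ones. The mean of the entries of a vector $g$ is $\bar g$, and $\delta_x$ is the unit mass at $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A vector is *majorized* by $y$ if it is a convex combination of permutations of $y$. Logarithms are natural.

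## II. Channel Model & Related Work

### A. Channel Model

The received vector is
$$y=Hx+H_Ix_I+z,$$
where $x$, $x_I$ and $z$ are independent standard complex Gaussian vectors. The $K\times M$ matrix $H$ and the $K\times N$ matrix $H_I$ have mutually independent entries with laws $\mathcal{CN}(0,s_{ij}/K)$ and $\mathcal{CN}(0,t_{ij}/K)$. Transmit powers are absorbed in the profiles $S=(s_{ij})$ and $T=(t_{ij})$, so that $s_{ij}=K\mu\sigma_{ij}^2$ in the notation of [1]. Only the receiver knows the channels, and it treats interference as noise.

For any random matrix $R\succeq I$ independent of $H$, let
$$C_R(S)=\frac1K\,\mathbb E\log\det\left(I+H^*R^{-1}H\right).$$
The capacity per receive dimension, $C(S,T)$, is the case $R=I+H_IH_I^*$.

**Definition II.1.** A profile is *exactly row-regular* if its rows are permutations of one vector. A sequence of profiles is *row-regular with row law $\rho$* if its entries are uniformly bounded and $\frac1K\sum_iW_1(\rho_i,\rho)\to0$. Here $\rho_i$ is the empirical distribution of row $i$, and $W_1$ is the Wasserstein distance.

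The second notion is that of [1], with the convergence required on average over the rows. In asymptotic statements, $M/K\to\beta$ and $N/K\to\gamma$ with $\beta,\gamma\in(0,\infty)$. The row laws $\rho,\rho_I$ of $S,T$ have means $q,p>0$, which are called $\tilde q,\tilde p$ in [1].

For finite, compactly supported measures $\xi,\zeta$ on $[0,\infty)$, define
$$\psi_\xi(x)=\int\log(1+xs)\,d\xi(s),\qquad \chi_\zeta(x)=\int\frac{xs}{1+xs}\,d\zeta(s),$$
$$V(\xi)=\min_{x>0}\{x-1-\log x+\psi_\xi(x)\},\qquad \Gamma(\xi,\zeta)=V(\xi+\zeta)-V(\zeta).\tag{1}$$
The minimizer solves $x+\chi_\xi(x)=1$, so it lies in $(0,1]$.

### B. Wireless Scenarios and Earlier Results

*1) Equal path losses.* The calculation in [1] gives both Gram matrices Marčenko–Pastur laws and takes them to be asymptotically free. Both steps are valid for constant profiles. Its output is therefore the limiting capacity of constant profiles, which by Property III.1 below is
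$$C_{\rm FP}=\Gamma(\beta\delta_q,\gamma\delta_p).$$
The classical sufficient condition for the Marčenko–Pastur law requires regular columns as well as regular rows [4].

*2) Collocated receive antennas.* Here all rows of each profile are identical. The large-system capacity has the form (1) and is known from Lozano and Tulino [5] and from [4]. Chiani, Win and Shin [6] give finite-dimensional formulas. Schur-concavity results for separable models are collected by Jorswieck and Boche [7]. The function $\Gamma$ is thus not new. What is proved here is its extremal role among non-separable profiles.

*3) Distributed receive antennas.* The closest finite-dimensional work is that of Basnayaka, Smith and Martin [8]. They compute the two-user capacity exactly, and give an approximation and an upper bound for more users. In their numerical examples, capacity is lowest when both users are strongest at the same antenna. Theorem III.2 proves a general comparison of this kind, with the collection of path losses at each antenna held fixed. Its proof passes through Rician channels, for which Hösli, Kim and Lapidoth [9] proved monotonicity in the line-of-sight component. The property needed here is instead a Jensen-type inequality.

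## III. Capacity Range Analysis

The derivation has three stages:

1. Two columns of $H$ are compared before and after an exchange of covariance.
2. Repeated exchanges sort the whole profile.
3. In large systems, a variational formula bounds the effects of the desired and interfering profiles in opposite directions.

### A. Random Matrix Theory Preliminaries

For a profile $S$ with $K$ rows and $g\in(0,\infty)^K$, put $u=S^{\mathsf T}g/K$ and
$$\Psi_S(g)=\frac1K\sum_j\log(1+u_j),\qquad X_S(g)=\frac1K\sum_j\frac{u_j}{1+u_j},$$
$$\Phi_S(g)=\frac1K\sum_i(g_i-1-\log g_i)+\Psi_S(g),\qquad V_K(S)=\min_g\Phi_S(g).$$

**Property III.1** ([2]; [3, Theorem 2.3]). *If the entries of $S$ are uniformly bounded and its aspect ratio has a limit in $(0,\infty)$, then*
$$\frac1K\,\mathbb E\log\det(I+HH^*)-V_K(S)\to0.$$

The approximant in the cited theorem equals $\Phi_S(g)$ at a positive solution of
$$\frac1{g_i}=1+\frac1K\sum_j\frac{s_{ij}}{1+u_j}.\tag{2}$$
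These are the stationarity equations of $\Phi_S$. In the variables $\log g_i$, the function $\Phi_S$ is coercive and has a positive definite Hessian. The solution is therefore its unique minimizer.

Two consequences will be used. By (2), the minimizer has $g_i\le1$, so
$$|V_K(S)-V_K(S')|\le K^{-2}\max_{g\in[0,1]^K}\|(S-S')^{\mathsf T}g\|_1\le K^{-2}\sum_{i,j}|s_{ij}-s'_{ij}|.\tag{3}$$
Also, if all rows equal $r$, uniqueness forces the minimizer to be constant, so
$$V_K(\mathbf 1r^{\mathsf T})=V\Big(\frac1K\sum_j\delta_{r_j}\Big).\tag{4}$$

### B. Finite-Dimensional Results

**Theorem III.1.** *Fix a positive definite $K\times K$ matrix $Q$. For independent $h_j\sim\mathcal{CN}(0,R_j)$, let*
$$F(R_1,R_2)=\mathbb E\log\det\left(I_2+[h_1\ h_2]^*Q\,[h_1\ h_2]\right).$$
*For all positive semidefinite $B,\Delta_1,\Delta_2$,*
$$F(B+\Delta_1+\Delta_2,\;B)\le F(B+\Delta_1,\;B+\Delta_2).$$
*The inequality is strict if $\Delta_1\ne0$ and $\Delta_2\ne0$.*

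*Proof:* See the Appendix. ∎

The four matrices need not commute. This matters because $Q$ will carry the interference and all the other users.

**Theorem III.2.** *Let $K$ and $M$ be arbitrary, and let $R\succeq I$ be any random matrix independent of $H$. Suppose that the profile $S'$ has nonincreasing rows, and that each row of $S$ is majorized by the corresponding row of $S'$. Then*
$$C_R(S)\ge C_R(S'),$$
*with equality if and only if $S$ is a column permutation of $S'$. In particular, sorting the rows of a profile never increases capacity.*

*Proof:* Choose columns $j<k$, with diagonal covariances $R_j,R_k$. Condition on $R$ and on the matrix $H'$ of the remaining columns. Then $\log\det(I+H^*R^{-1}H)$ is a constant plus the log-determinant in Theorem III.1, with $Q=(R+H'H'^*)^{-1}$. Two operations therefore do not increase $C_R$.

*Exchange.* Replace columns $j,k$ of $S$ by their entrywise maximum and minimum. This is Theorem III.1 with $B=\min(R_j,R_k)$, $\Delta_1=R_j-B$ and $\Delta_2=R_k-B$. The decrease is strict unless the operation is the identity or a swap of the two columns. Applying it to the pairs $(1,2),\dots,(M-1,M)$, and repeating this pass $M-1$ times, sorts all rows simultaneously.

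*Transfer.* Suppose all rows are sorted, so that $R_j\succeq R_k$. Move an amount $\epsilon\in(0,s_{ik}]$ from $s_{ik}$ to $s_{ij}$. Let $\Delta_2$ have the single nonzero entry $\epsilon/K$ in position $(i,i)$. Theorem III.1 applies with $B=R_k-\Delta_2$ and $\Delta_1=R_j-B\succeq\Delta_2$, and the decrease is strict.

Now use the lemma of Muirhead and of Hardy, Littlewood and Pólya [10, Lemma 2.B.1]. A vector can be turned into any vector that majorizes it by finitely many permutations and transfers, each from an entry to one at least as large. Apply it row by row, sorting all rows before each transfer and once more at the end. This leads from $S$ to $S'$. If capacity never decreases strictly along the way, only column swaps have occurred. Conversely, column permutations preserve capacity. ∎

**Corollary III.1.** *Let the rows of $S$ be permutations of $r$. For every $T$,*
$$C(S,T)\ge C(\mathbf 1r^{\mathsf T},T),$$
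*with equality if and only if all rows of $S$ are identical. Moreover, fix $P_I\ge0$. The infimum of $C(S,T)$ over such $S$, all $N$, and all $T$ with $\frac1K\sum_jt_{ij}\le P_I$ for every $i$, equals $C_{(1+P_I)I}(\mathbf 1r^{\mathsf T})$.*

*Proof:* The first claim is a case of Theorem III.2. The map $R\mapsto\log\det(I+H^*R^{-1}H)$ is decreasing, and it is convex [11]. Since $\mathbb ER\preceq(1+P_I)I$, Jensen's inequality gives the lower bound in the second claim. For $t_{ij}=KP_I/N$ and $N\to\infty$, $R$ tends to $(1+P_I)I$ in probability. The bound is then approached, by dominated convergence. ∎

**Remark III.1.** Theorem III.2 cannot be deduced from concavity in $S$, because the finite-dimensional capacity is not concave. Take $K=M=2$, $R=I$ and $P\to\infty$, and let $\gamma_E$ be Euler's constant. A diagonal or antidiagonal channel with variances $2P$ has
$$2C_R=2\log P+2\log2-2\gamma_E+o(1).$$
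The average of these two profiles is constant, and gives the smaller value $2\log P+1-2\gamma_E+o(1)$. The same example shows that the theorem fails if the rows of $S'$ are not ordered alike.

### C. Asymptotic Results

Put $D(S,T)=V_K([S\ \,T])-V_K(T)$. For bounded profiles, Property III.1 gives $C(S,T)-D(S,T)\to0$.

**Lemma III.1.** *If $\Psi_S(g)\ge\psi_\xi(\bar g)$ and $X_T(g)\le\chi_\zeta(\bar g)$ for all $g$, then $D(S,T)\ge\Gamma(\xi,\zeta)$. If both hypotheses are reversed, so is the conclusion.*

*Proof:* For $z\ge0$, let
$$U(z)=\min_g\{\Phi_T(g)+z\bar g\},\qquad U_0(z)=\min_{x>0}\{x-1-\log x+\psi_\zeta(x)+zx\}.$$
The minimizers $g(z)$ and $x(z)$ are unique, and they are smooth by the implicit function theorem. Hence $U'=\bar g$ and $U_0'=x$. Stationarity gives
$$(1+z)\bar g+X_T(g)=1,\qquad (1+z)x+\chi_\zeta(x)=1.\tag{5}$$
Since $\chi_\zeta$ is nondecreasing, the hypothesis on $X_T$ yields $\bar g(z)\ge x(z)$. Integration gives $U(z)-U(0)\ge U_0(z)-U_0(0)$.

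The function $\psi=\psi_\xi$ is concave and nondecreasing, so it is the infimum of its tangents, which have nonnegative slopes. Consequently
$$\begin{aligned}D(S,T)&\ge\min_g\{\Phi_T(g)+\psi(\bar g)\}-U(0)\\&=\inf_{y>0}\{\psi(y)-y\psi'(y)+U(\psi'(y))-U(0)\}\\&\ge\inf_{y>0}\{\psi(y)-y\psi'(y)+U_0(\psi'(y))-U_0(0)\}=\Gamma(\xi,\zeta).\end{aligned}\tag{6}$$
Under the reversed hypotheses, every inequality reverses. ∎

**Theorem III.3.** *Fix $\beta,\gamma$ and compactly supported row laws $\rho,\rho_I$ with means $q,p>0$. Let*
$$C_-=\Gamma(\beta\rho,\gamma\delta_p),\qquad C_+=\Gamma(\beta\delta_q,\gamma\rho_I).$$

1. *For all row-regular sequences with these row laws, every limit point of $C(S,T)$ lies in $[C_-,C_+]$.*
2. *Every point of $[C_-,C_+]$ is the limit for some such sequence of exactly row-regular profiles.*
3. *$C_-\le C_{\rm FP}\le C_+$. The first inequality is strict unless $\rho=\delta_q$, and the second is strict unless $\rho_I=\delta_p$.*

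*Proof:* 1) Let $r\in\mathbb R^M$ list the averages of the quantile function of $\rho$ over $M$ equal intervals. Then $\bar r=q$, and the empirical law of $r$ tends to $\rho$. Define $r'\in\mathbb R^N$ from $\rho_I$ in the same way. Replace each row of $S$ by the permutation of $r$ that is ordered like it, and do the same for $T$ with $r'$. By (3) and Definition II.1, this changes $D$ by $o(1)$.

Now $u=S^{\mathsf T}g/K$ is a convex combination of permutations of $\bar gr$. Hence, for every concave $\phi$,
$$\sum_j\phi(\bar gr_j)\le\sum_j\phi(u_j)\le M\phi(\bar gq),\tag{7}$$
and likewise for $T$. Use $\phi(x)=\log(1+x)$ for $S$ and $\phi(x)=x/(1+x)$ for $T$. Lemma III.1 gives
$$\Gamma\Big(\frac1K\sum_j\delta_{r_j},\frac NK\delta_p\Big)\le D(S,T)\le\Gamma\Big(\frac MK\delta_q,\frac1K\sum_j\delta_{r'_j}\Big).$$
The corresponding functions $\psi$ converge uniformly on $[0,1]$, so the two sides tend to $C_-$ and $C_+$.

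2) Let the rows of $W$ be independent uniform permutations of $w=r-q\mathbf 1$. The inner product of two distinct rows has second moment $\|w\|^4/(M-1)$. Therefore
$$\mathbb E\|W\|^4\le\mathbb E\operatorname{tr}(WW^{\mathsf T})^2=\|w\|^4\Big(K+\frac{K(K-1)}{M-1}\Big)=O(K^3).$$
Fix a realization with $\|W\|=O(K^{3/4})$, and put $S_b=q\mathbf 1\mathbf 1^{\mathsf T}+W$. Its rows are permutations of $r$. For $g\in[0,1]^K$,
$$K^{-2}\|W^{\mathsf T}g\|_1\le K^{-2}\sqrt{MK}\,\|W\|=O(K^{-1/4}).$$
By (3), replacing $S_b$ by the constant profile changes $D$ by $o(1)$. Construct $T_b$ from $r'$ in the same way. Then (4) gives
$$D(\mathbf 1r^{\mathsf T},T_b)\to C_-,\qquad D(S_b,\mathbf 1r'^{\mathsf T})\to C_+.$$
Pass from the first pair to the second by replacing one row at a time. Every intermediate pair is exactly row-regular, and by (3) each step changes $D$ by $O(1/K)$. Stopping at a suitable step produces any prescribed limit in $[C_-,C_+]$.

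3) The cases of equality are immediate. If $\rho\ne\delta_q$, strict concavity gives $\psi_{\beta\rho}<\psi_{\beta\delta_q}$ on $(0,\infty)$, so $C_-<C_{\rm FP}$.

If $\rho_I\ne\delta_p$, then $\chi_{\gamma\rho_I}<\chi_{\gamma\delta_p}$ on $(0,\infty)$. By (5), for every $z>0$ the difference $U_0(z)-U_0(0)$ is strictly larger for $\zeta=\gamma\rho_I$ than for $\zeta=\gamma\delta_p$. The last infimum in (6) is attained at the minimizer $y$ that defines $V(\xi+\zeta)$, and $\psi'(y)>0$ there. Hence $C_+>C_{\rm FP}$. ∎

Thus no formula that depends only on $\beta,\gamma,\rho,\rho_I$ can have worst-case asymptotic error below $(C_+-C_-)/2$. The midpoint of the interval achieves this error.

**Corollary III.2.** *Let $\kappa,\kappa_I\ge1$. Consider all row-regular sequences whose row laws have means $q,p$ and are supported in $[0,\kappa q]$ and $[0,\kappa_Ip]$. Their limiting capacities form exactly the interval*
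$$\Big[\ \Gamma\big(\tfrac\beta\kappa\delta_{\kappa q},\ \gamma\delta_p\big),\ \ \Gamma\big(\beta\delta_q,\ \tfrac\gamma{\kappa_I}\delta_{\kappa_Ip}\big)\ \Big].\tag{8}$$

1. *The lower end is at least $C_{\rm FP}/\kappa$. Its ratio to $C_{\rm FP}$ tends to $1/\kappa$ if $\beta\le1$ and $q\to\infty$ with the other parameters fixed.*
2. *If $1\le\gamma<\kappa_I$ and $q=p=P\to\infty$, then $C_{\rm FP}=O(1)$, whereas the upper end is $\min(\beta,1-\gamma/\kappa_I)\log P+O(1)$.*

*Proof:* In (7), the $u_j$ lie in $[0,\kappa q\bar g]$ and have mean $q\bar g$. A concave $\phi$ with $\phi(0)=0$ lies above its chord, so $\sum_j\phi(u_j)\ge(M/\kappa)\phi(\kappa q\bar g)$. The same holds for $T$, and Lemma III.1 gives the bounds (8). By Theorem III.3, the laws supported on $\{0,\kappa q\}$ and $\{0,\kappa_Ip\}$ fill the interval.

The function $\theta\mapsto\Gamma(\theta\beta\delta_q,\gamma\delta_p)$ is a minimum of affine functions, hence concave, and it vanishes at $0$. Its value at $1/\kappa$ is therefore at least $C_{\rm FP}/\kappa$. Replacing $\delta_q$ by $\delta_{\kappa q}$ can only increase that value.

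For the limits, let $\xi$ have mass $\theta$ and support in $[P,cP]$, with $c$ fixed and $P\to\infty$. Then
$$V(\xi)=\min(1,\theta)\log P+O(1).$$
The upper bound follows by taking $x=1$ or $x=1/P$ in (1). The lower bound holds because $-\log x+\theta\log(1+Px)\ge\min(1,\theta)\log P$ on $(0,1]$. Adding a fixed measure to $\xi$ changes $V$ by $O(1)$. Substitution in (8) and in $C_{\rm FP}$ proves both limits. ∎

**Remark III.2.** Both ends of (8) are values of the free probability formula itself, applied to fewer and proportionally stronger transmitters. The method of [1] therefore yields the best possible bounds for this class once its parameters are changed in this way. With $\gamma=1$, the unbounded error in part 2 occurs for every $\kappa_I>1$.

## IV. Numerical Results

Table I evaluates (8) by solving the scalar equation that follows (1). The row-regular profiles covered by each line all have the same dimensions and mean powers, so [1] assigns them the same capacity.

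**Table I.** Limiting capacity in bits per receive dimension, for $\beta=\gamma=1$, $\kappa=\kappa_I=2$ and $q=p=P$.

| $P$ (dB) | Smallest | $C_{\rm FP}$ | Largest |
|---|---|---|---|
| 0 | 0.52 | 0.59 | 0.64 |
| 10 | 1.09 | 1.29 | 1.80 |
| 20 | 1.48 | 1.73 | 3.35 |
| 30 | 1.65 | 1.91 | 5.00 |

The interval is narrow when noise dominates and wide when interference dominates. The upper end keeps growing because the extremal interference occupies only half of the receive dimensions.

## V. Conclusion

Sorting the rows of a Rayleigh variance profile was shown never to increase ergodic capacity, in any dimension and under any independent interference. Collocated antennas are therefore the exact worst case among desired profiles whose rows are permutations of a given vector. In large systems with bounded profiles, the row laws determine the interval $[C_-,C_+]$ and nothing finer. The best desired profile and the extremal interference profiles for a given number of interferers were identified only asymptotically. Their finite-dimensional counterparts are not determined here.

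## Appendix: Proof of Theorem III.1

### A. A Matrix Jensen Inequality

For $x,y\ge0$, let
$$k(x,y)=\int_0^1e^{-tx}\big(1-te^{-(1-t)y}\big)\,dt,\qquad k_0(x)=k(x,0).$$
The function $k$ is positive, decreasing in $x$ and increasing in $y$.

Let $\Omega\succeq0$ be a $2\times2$ matrix with eigenvalues $\lambda_1,\lambda_2$. Define $\mathcal S(\Omega)$ to have the same eigenvectors, with eigenvalues $\lambda_1k(\lambda_1,\lambda_2)$ and $\lambda_2k(\lambda_2,\lambda_1)$. In particular, $\mathcal S(ww^*)=k_0(\|w\|^2)\,ww^*$.

**Lemma A.1.** *If the random vector $w\in\mathbb C^2$ takes finitely many values and $\mathbb Eww^*=\Omega$, then $\mathbb E\,\mathcal S(ww^*)\preceq\mathcal S(\Omega)$.*

*Proof:* The first step is to show that $1/k(\cdot,y)$ is convex. Let $\Theta$ have density on $[0,1]$ proportional to the integrand of $k(x,y)$. Convexity means $k\,\partial_x^2k\le2(\partial_xk)^2$, that is, $\mathbb E\Theta^2\le2(\mathbb E\Theta)^2$.

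This is a standard inequality of reliability theory [12], and its proof is short. The density is log-concave, because $1-te^{-(1-t)y}$ is concave in $t$. Its tail $G(t)=\Pr(\Theta>t)$ is therefore log-concave too. Since $G(0)=1$, it follows that $G(t+t')\le G(t)G(t')$. Integration over $t,t'\ge0$ gives the claim.

Now order the eigenvalues so that $\lambda=\lambda_1\ge\lambda_2$. The case $\lambda=0$ is trivial. Otherwise, let $\ell(x)=\alpha_0+\alpha_1x$ be the tangent to $1/k_0$ at $\lambda$. Then $\alpha_1>0$. Since $xk_0(x)=1-\int_0^1e^{-tx}dt$,
$$\alpha_0=\frac{m}{k_0(\lambda)^2}>0,\qquad\text{where } m=\int_0^1te^{-t\lambda}\,dt.$$
Convexity gives $k_0\le1/\ell$. The map $Y\mapsto Y(\alpha_0I+\alpha_1Y)^{-1}$ is operator concave, because matrix inversion is operator convex. Hence
$$\mathbb E\,\mathcal S(ww^*)\preceq\mathbb E\,\frac{ww^*}{\ell(\|w\|^2)}\preceq\Omega(\alpha_0I+\alpha_1\Omega)^{-1}.$$
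It remains to prove that
$$\frac1{k(\lambda,\lambda_2)}\le\ell(\lambda),\qquad \frac1{k(\lambda_2,\lambda)}\le\ell(\lambda_2).$$

The first inequality holds because $k(\lambda,\lambda_2)\ge k_0(\lambda)$. In the second, the left side is convex in $\lambda_2\in[0,\lambda]$ and the right side is affine, so only the endpoints need checking. At $\lambda_2=\lambda$ it coincides with the first inequality.

At $\lambda_2=0$, one has $k(0,\lambda)=1-k_0(\lambda)$, so the requirement is $k_0(\lambda)\le m/(k_0(\lambda)+m)$. Direct integration gives
$$k_0(\lambda)=\frac1\lambda-\frac{1-e^{-\lambda}}{\lambda^2},\qquad \frac m{k_0(\lambda)+m}=\frac1\lambda-\frac1{e^\lambda-1}.$$
The requirement is thus $e^\lambda+e^{-\lambda}-2\ge\lambda^2$, which is true. ∎

### B. Reduction to Rician Channels

Multiplying $B,\Delta_1,\Delta_2$ on both sides by $Q^{1/2}$ reduces the theorem to $Q=I$. After appending a zero coordinate if necessary, $K\ge2$.

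Let $Z$ have two independent $\mathcal{CN}(0,B)$ columns. For a fixed $K\times2$ matrix $L$, put
$$\varphi(L)=\mathbb E\log\det\big(I_2+(L+Z)^*(L+Z)\big).$$
For $u,v\in\mathbb C^K$, let $L_0=[u\ \ v]$ and $L_\pm=[u\pm v\ \ 0]$. It will be shown that
$$\tfrac12\varphi(L_+)+\tfrac12\varphi(L_-)\le\varphi(L_0),\tag{9}$$
with strict inequality unless $uv^*+vu^*=0$.

The theorem follows by averaging (9) over independent $u\sim\mathcal{CN}(0,\Delta_1)$ and $v\sim\mathcal{CN}(0,\Delta_2)$. If both covariances are nonzero, then $u,v\neq0$ almost surely. The equation $uv^*+vu^*=0$ then holds for at most two phase rotations of $v$. By circular symmetry it has probability zero, which gives strictness.

### C. An Integral Representation

Let $(e_1,e_2)$ be a Haar-distributed orthonormal basis of $\mathbb C^2$. For a positive definite $2\times2$ matrix $W$, put $a=e_1^*We_1$ and $b=e_2^*We_2$. Then
$$\log\det W=\mathbb E\left[2\log a+1-\frac ba\right].\tag{10}$$
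Indeed, $a$ is uniform between the eigenvalues $\omega_1,\omega_2$ of $W$, and $b=\omega_1+\omega_2-a$. The integrand is the derivative of $(2a-\omega_1-\omega_2)\log a$, so its average is $\log\omega_1+\log\omega_2$. The case $\omega_1=\omega_2$ is immediate.

Apply (10) to $W=I_2+(L+Z)^*(L+Z)$, with the basis independent of $Z$. Given the basis, $Ze_1$ and $Ze_2$ are independent $\mathcal{CN}(0,B)$ vectors, so $a$ and $b$ are independent. For $\tau>0$ and $\Lambda=\tau^{-1}I+B$, Gaussian integration gives
$$\mathbb E_Z\,b=1+\operatorname{tr}B+\|Le_2\|^2,\qquad \mathbb E_Z\,e^{-\tau a}=\frac{e^{-\tau}\exp(-\|\Lambda^{-1/2}Le_1\|^2)}{\det(I+\tau B)}.$$
As in [8], write $\log a=\int_0^\infty(e^{-\tau}-e^{-\tau a})\,d\tau/\tau$ and $1/a=\int_0^\infty e^{-\tau a}d\tau$. Both integrands are nonnegative, since $a\ge1$. Tonelli's theorem yields
$$\varphi(L)=1+\int_0^\infty e^{-\tau}\left[\frac2\tau-\frac{J_\tau(L)}{\det(I+\tau B)}\right]d\tau,\tag{11}$$
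where
$$J_\tau(L)=\mathbb E\left[\Big(\frac2\tau+1+\operatorname{tr}B+\|Le_2\|^2\Big)e^{-\|\Lambda^{-1/2}Le_1\|^2}\right].$$

### D. Reduction to Two Dimensions

Fix $\tau$. Let $Y$ be a $K\times2$ matrix with orthonormal columns whose span contains $\Lambda^{-1/2}u$ and $\Lambda^{-1/2}v$. Each $L\in\{L_0,L_+,L_-\}$ can be written as $L=\Lambda^{1/2}YA$, with $A=Y^*\Lambda^{-1/2}L$. Put $\Omega=AA^*$. The matrices $\Omega_\pm$ have rank at most one, and
$$\Omega_0=\tfrac12(\Omega_++\Omega_-).$$
Moreover, $\Omega_+=\Omega_-$ only if $uv^*+vu^*=0$.

Let $\Lambda_0=Y^*\Lambda Y$, which is positive definite, and let
$$c=\frac2\tau+1+\operatorname{tr}B-\operatorname{tr}\Lambda_0=1+\operatorname{tr}B-\operatorname{tr}(Y^*BY)\ge1.$$
Then
$$J_\tau(L)=c\,\mathcal E+\operatorname{tr}(\Lambda_0\mathcal T),\tag{12}$$
where
$$\mathcal E=\mathbb E\,e^{-\|Ae_1\|^2},\qquad \mathcal T=\mathbb E\left[(I_2+Ae_2e_2^*A^*)\,e^{-\|Ae_1\|^2}\right].$$

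The matrices $A^*A$ and $AA^*$ are unitarily similar, so $\mathcal E=\mathbb E\exp(-e_1^*\Omega e_1)$. This is a strictly convex function of $\Omega$.

By unitary invariance, $\mathcal T$ can be computed in an eigenbasis of $\Omega$ with $A=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2})$. Its off-diagonal entries vanish by phase symmetry. The squared modulus $t$ of the first coordinate of $e_1$ is uniform on $[0,1]$, and that of $e_2$ is $1-t$. Therefore
$$\begin{aligned}\mathcal T_{11}&=\int_0^1\big(1+(1-t)\lambda_1\big)e^{-t\lambda_1-(1-t)\lambda_2}\,dt\\&\overset{(a)}=e^{-\lambda_2}+\lambda_2\int_0^1(1-t)e^{-t\lambda_1-(1-t)\lambda_2}\,dt\\&\overset{(b)}=1-\lambda_2k(\lambda_2,\lambda_1).\end{aligned}$$
Step (a) integrates the derivative of $-(1-t)e^{-t\lambda_1-(1-t)\lambda_2}$. Step (b) substitutes $t\mapsto1-t$ and uses $e^{-\lambda_2}=1-\lambda_2\int_0^1e^{-t\lambda_2}dt$.

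The entry $\mathcal T_{22}$ follows by exchanging the indices. Thus
$$\mathcal T=I_2-\operatorname{adj}\mathcal S(\Omega),\qquad\text{where }\operatorname{adj}X=(\operatorname{tr}X)I_2-X.$$
On $2\times2$ Hermitian matrices, $\operatorname{adj}$ is linear and swaps the eigenvalues, so it preserves the order $\preceq$. Lemma A.1 now gives
$$\tfrac12\mathcal T(\Omega_+)+\tfrac12\mathcal T(\Omega_-)\succeq\mathcal T(\Omega_0).$$

Combining this with (12) and the strict convexity of $\mathcal E$ shows that, for every $\tau>0$,
$$\tfrac12J_\tau(L_+)+\tfrac12J_\tau(L_-)\ge J_\tau(L_0),$$
with strict inequality unless $uv^*+vu^*=0$. Substitution in (11) proves (9), and with it Theorem III.1. ∎
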